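# Short Proofs of Convergence and No-Regret for GIGA-WoLF

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a repeated game should be safe against arbitrary opponents, and its play should settle when it meets another learner. Bowling's GIGA-WoLF has a theorem for each goal: it has no regret, and against gradient ascent it converges to a Nash equilibrium in two-player, two-action games. We prove both by summing one-step inequalities. The regret proof takes a few lines. The convergence proof needs no analysis of orbits, no computer algebra, and no earlier convergence lemmas. It applies to the discrete algorithm itself, and it extends to self-play. We also show that the constant in the published regret bound is wrong for small rewards. We give the correct constant and recover the published bound for rewards of ordinary size.

## 1 Introduction

Two demands are commonly made of a multiagent learning algorithm. The first is that no opponent can make it do much worse than a fixed strategy. The second is that its strategy converges when the other agents are learning too. Gradient ascent meets the first demand (Zinkevich, 2003) but fails the second, even in matching pennies (Singh et al., 2000).

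Bowling (2005) addressed both with GIGA-WoLF, which pulls a gradient learner toward a slower copy of itself. His regret proof compares the learner with the copy, splits the change in a potential into four parts, and invokes Zinkevich's theorem for the copy. We keep his key observation and use a single potential, which makes the other steps unnecessary.

The larger simplification concerns convergence. The original proof passes to continuous time and handles the non-cycling games with three lemmas of Bowling and Veloso (2002). In the cycling games it follows piecewise elliptical half-orbits through four cases, solving the resulting inequalities by software. We observe instead that a reweighting of the regret potential gives an energy that the dynamics dissipate. No trajectory has to be computed.

One statement needs correcting. The published regret bound is false as written, so Theorem 1 below has the same rate and different constants. Section 5 gives a counterexample. It also recovers the published inequality whenever the reward bound is at least one and the learner and its copy start together.

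Section 2 fixes the setting and reviews earlier work, and Section 3 recalls the algorithm. Section 4 proves the two theorems. Section 5, on which those proofs do not depend, examines the constants.

## 2 Online Learning in Games

Player one has a finite action set $A$. In round $t$ it plays a strategy $x_t$ in the probability simplex $PD(A)$, observes a reward vector $r_t$, and earns $r_t\cdot x_t$. Rewards are at most $r_{\max}$ in absolute value, so
$$\|r_t\|^2\le M,\qquad\text{where } M=|A|\,r_{\max}^2 .$$
Norms are Euclidean, and $P$ is the projection onto $PD(A)$. We use the standard facts that $P$ does not increase distances and that the simplex has squared diameter at most $2$. The step size is always $\eta_t=1/\sqrt t$.

### 2.1 Evaluation Criteria

The first criterion is regret,
$$\mathcal R_T=\max_{u\in PD(A)}\sum_{t=1}^T r_t\cdot(u-x_t).$$
An algorithm has *no regret* if $\limsup_T \mathcal R_T/T\le0$ for every reward sequence.

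The second is convergence of the strategies themselves, not just of their averages. For this criterion, as in Bowling's analysis, each player's reward vector lists its expected rewards against the other's current strategy.

### 2.2 Gradient Ascent Learning

Singh, Kearns, and Mansour (2000) classified the continuous gradient dynamics of two-player, two-action games. In the cycling class, the unconstrained dynamics conserve a quadratic form. Our division into cases follows theirs, and our energy modifies that form. Bowling and Veloso (2002) made the cycles contract by varying the learning rate, using knowledge of an equilibrium.

Zinkevich (2003) studied the projected rule
$$x_{t+1}=P(x_t+\eta_t r_t),$$
called GIGA. He bounded its regret by telescoping the squared distance to a fixed strategy, and we use the same summation.

Later work combined the two criteria through different algorithms. Banerjee and Peng (2006) give each player its part of an equilibrium, and Hsieh, Antonakopoulos, and Mertikopoulos (2021) use optimistic updates. Song, Wang, and Zhang (2019) note that GIGA-WoLF's convergence guarantee assumes infinitesimal steps, and they turn to policy prediction to handle finite ones. We know of no proofs of Bowling's two theorems besides his own.

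We also borrow a device from control theory. When an energy dissipates too weakly, one adds small auxiliary terms that decrease where it stalls. The idea goes back to Matrosov; see Mazenc and Nešić (2007) and Malisoff and Mazenc (2009). We need no theorem from that literature.

## 3 GIGA-WoLF

GIGA-WoLF plays $x_t$ and maintains a second strategy $z_t$. Starting from arbitrary $x_1$ and $z_1$, it computes
$$\hat x_{t+1}=P(x_t+\eta_t r_t),\qquad z_{t+1}=P(z_t+\eta_t r_t/3).$$
It then obtains $x_{t+1}$ by moving $\hat x_{t+1}$ straight toward $z_{t+1}$ through the distance $\|z_{t+1}-z_t\|$, stopping at $z_{t+1}$ if it gets there. We call this move the *pull*.

With two actions, we identify a strategy with the probability of the first action. The player's *gradient* is $(r_t(1)-r_t(2))/2$, and its *step* $s$ is $\eta_t$ times the gradient. Then $\hat x_{t+1}$ and $z_{t+1}$ are $x_t+s$ and $z_t+s/3$, clipped to the strategy interval. This description is preserved by affine changes of coordinate, with $s$ scaled accordingly.

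We drop time indices where possible, writing $\hat x=\hat x_{t+1}$, $\Delta x=x_{t+1}-x_t$, and so on. Let $d=x-z$. For $s\ge0$ we have
$$0\le\hat x-x\le s,\qquad |x_{t+1}-\hat x|\le\Delta z\le s/3,$$
and the mirror image holds for $s\le0$. Two facts follow.

**(A)** $|\Delta x|\le 4|s|/3$ and $|\Delta d|\le|s|$. If $x+s$ is not clipped, then $s\,\Delta x\ge0$ and $s\,\Delta d\ge s^2/3$.

**(B)** If $s\ge0$, then $\Delta z\ge0$ and $\Delta(x+z)\ge\hat x-x\ge0$. The inequalities reverse if $s\le0$.

A GIGA player also satisfies (A) and (B), with $z$ taken to be constant.

## 4 Theoretical Analysis

We treat regret first, for any number of actions and any opponents.

**Theorem 1** *The regret of GIGA-WoLF satisfies*
$$\mathcal R_T\le4\sqrt T+\tfrac23|A|\,r_{\max}^2\,(2\sqrt T-1).$$
*In particular, GIGA-WoLF has no regret.*

**Proof.** Fix $u\in PD(A)$ and let
$$\Phi_t=\|x_t-z_t\|^2+3\|z_t-u\|^2\in[0,8].$$
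As Bowling observed, the pull makes up for the motion of $z$. By the triangle inequality,
$$\|x_{t+1}-z_{t+1}\|=\big(\|\hat x_{t+1}-z_{t+1}\|-\|z_{t+1}-z_t\|\big)_+\le\|\hat x_{t+1}-z_t\|.$$
Since $P$ does not increase distances,
$$
\begin{aligned}
\Phi_{t+1}&\le\|x_t-z_t+\eta_tr_t\|^2+3\|z_t-u+\eta_tr_t/3\|^2\\
&=\Phi_t-2\eta_t\,r_t\cdot(u-x_t)+\tfrac43\eta_t^2\|r_t\|^2 .
\end{aligned}
$$
Dividing by $2\eta_t$ and summing by parts gives
$$\sum_{t=1}^T r_t\cdot(u-x_t)\le\frac12\sum_{t=1}^T\Phi_t\big(\sqrt t-\sqrt{t-1}\big)+\frac{2M}3\sum_{t=1}^T\frac1{\sqrt t}.\tag{1}$$
The two sums on the right are at most $8\sqrt T$ and $2\sqrt T-1$. □

We now turn to convergence.

**Theorem 2** *Suppose one player of a two-player, two-action game uses GIGA-WoLF and the other uses GIGA. From any starting point, their strategies converge to a Nash equilibrium.*

**Proof.** Let $x$ be the strategy of the GIGA-WoLF player and $y$ that of the GIGA player. Their gradients are affine functions $f(y)$ and $g(x)$. We handle the non-cycling games by monotonicity and the cycling games by an energy.

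Call a player *settled* if its gradient is eventually nonnegative or eventually nonpositive. If player one is settled, then $z$ and $x+z$ are eventually monotone by (B), so $x$ converges. The same holds for player two.

If both are settled, the limit $(x_\infty,y_\infty)$ is an equilibrium. Indeed, suppose $f(y_\infty)>0$ and $x_\infty$ is not the upper endpoint. Then (B) gives $\Delta(x+z)\ge\eta_tf(y_t)$ for large $t$, which is impossible since $\sum\eta_t=\infty$. The other sign and the other player are symmetric.

**Case 1: one gradient does not take both signs on $[0,1]$.** We use only (A) and (B), so we may assume this gradient is $f$. Player one is settled, and $x_t\to x_\infty$. The approach is eventually from one side. This is clear if $x_\infty$ is an endpoint; otherwise clipping stops, and (A) makes $x_t$ eventually monotone. Since $g$ is affine, player two is settled as well.

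Outside Case 1, both gradients have interior zeros. Translate so that $f=\alpha y$ and $g=\beta x$ with $\alpha\beta\ne0$, and substitute $\operatorname{sign}(\alpha)\sqrt{|\beta/\alpha|}\,y$ for $y$. The two players' steps become
$$hy\quad\text{and}\quad\pm hx,\qquad\text{where } h=\eta_t\sqrt{|\alpha\beta|}.$$
The strategy intervals, now called $I$ and $J$, both contain $[-b,b]$ for some $b>0$. The origin is an equilibrium. From here on, $t$ is large.

**Case 2: the steps are $hy$ and $hx$.** By (A), the quadrant $x,y\ge0$ is never left: an unclipped coordinate does not decrease, and a clipped one ends within $O(h)$ of its positive endpoint. Likewise the quadrant $x,y\le0$ is never left. If neither is entered, then $xy<0$ in every round, so the two signs can only flip together. That would require $|\Delta x|+|\Delta y|>|x|+|y|$, which (A) rules out once $h\le3/4$. In every event both players are settled.

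**Case 3: the steps are $hy$ and $-hx$.** We show that $\rho=\sqrt{x^2+y^2}$ tends to zero. Below, $c$ and $C$ are positive constants that depend only on the game and may change from line to line. We write $E$ for any term of size $O(h^2\rho^2)$. Clipping moves a point toward $0$, so
$$\Delta(3z^2)\le2hyz+h^2y^2/3,\qquad\Delta(y^2)\le-2hxy+h^2x^2.\tag{2}$$

*The pull dissipates energy.* With $s=hy$, we claim that
$$3d\,\Delta d\le2sd-|sd|+O(s^2).$$
By reflection, assume $s\ge0$. If $|d|\le s$, every term is $O(s^2)$. If $d>s$, then $z$ is not clipped and the pull is $s/3$ downward, so $\Delta d\le s/3$. If $d<-s$, then $x$ is not clipped and the pull is $\Delta z$ upward, so $\Delta d=s$. This proves the claim. Since $\Delta(d^2)=2d\,\Delta d+O(s^2)$ and $d+z=x$, adding the first inequality of (2) gives
$$\Delta\big(\tfrac32d^2+3z^2\big)\le2hxy-h|yd|+E.\tag{3}$$
By (2) and (3), the energy $\frac32d^2+3z^2+y^2$ loses $h|yd|$ per round, up to $E$. This inequality replaces the analysis of half-orbits.

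*The dissipation controls the best-response gap.* Let
$$G=\max_{u\in I}\,y(u-x),$$
which measures what player one would gain by switching to a best response. It is a Lipschitz function of $(x,y)$, and
$$0\le G\le C|y|,\qquad G\ge b|y|-xy.\tag{4}$$
Each of $G,y,d$ is bounded and changes by $O(h\rho)$ in a round. Therefore
$$\Delta(Gyd)=Gy\,\Delta d+Gd\,\Delta y+yd\,\Delta G+E\ \ge\ \tfrac13hGy^2-Ch|yd|+E.$$
Here we used $Gy\,\Delta d\ge\frac13hGy^2+E$. If $x+hy$ is not clipped, this follows from (A). If it is clipped, then $G\le hy^2$, and both sides are of size $E$.

Now let $\Psi=\frac32d^2+3z^2-\theta Gyd$, with $\theta>0$ small enough that the term $-h|yd|$ in (3) absorbs $\theta Ch|yd|$. Since $Gy^2\ge cG^3$,
$$\Delta\Psi\le2hxy-chG^3+E.\tag{5}$$

*The gap controls the distance to equilibrium.* By (A), $\Delta x=O(h|y|)$. Also $\Delta y=-hx+O(h|y|)$, because $y$ can be clipped only when $|y|\ge b/2$. These estimates give the first inequality below, and (2) and (4) give the second:
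$$\Delta(x^2+xy)\le-hx^2+Ch|y|,\qquad\Delta(y^2)\le-2bh|y|+2hG+h^2x^2.$$
Choose $K\ge1$ with $2bK\ge C+1$, and let $F=x^2+xy+Ky^2$. Then $F\ge\rho^2/2$. For large $t$ and some constant $\gamma>0$,
$$F_{t+1}\le F-h\big(x^2/2+|y|\big)+2KhG\le(1-\gamma h)F+\gamma h\,(2KG/\gamma).$$
The right side is a convex combination of nonnegative numbers, so cubing gives
$$\Delta(F^3)\le-\gamma hF^3+ChG^3.\tag{6}$$

*Summation.* Let $L=\Psi+y^2+\varepsilon F^3$, with $\varepsilon>0$ small. When we add (2), (5) and (6), the terms $2hxy$ cancel and the $G^3$ term of (6) is absorbed. This leaves
$$\Delta L\le-ch\rho^6+Ch^2\rho^2.\tag{7}$$
Since $h^2\rho^2=(h\rho^6)^{1/3}(h^{5/2})^{2/3}$, Young's inequality turns (7) into $\Delta L\le-ch\rho^6+Ch^{5/2}$. Now $L$ is bounded and $\sum t^{-5/4}<\infty$, so $\sum h\rho^6<\infty$.

Finally, $|\Delta\rho|\le Ch\rho$ gives $|\Delta(\rho^6)|\le Ch\rho^6$, so $\rho^6$ converges. Its limit is zero because $\sum h=\infty$. □

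Bowling left self-play to experiment, since his case analysis became impractical there. Here it takes only a few more lines.

**Corollary 3** *Theorem 2 also holds when both players use GIGA-WoLF.*

**Proof.** Cases 1 and 2 used only (A) and (B). In Case 3, the derivation of (5) used nothing about player two except $|\Delta y|\le Ch|x|$. Applying it also under the symmetry $(x,y)\mapsto(y,-x)$ gives a bounded potential $\Psi'$ for player two, with
$$\Delta\Psi'\le-2hxy-chG'^3+E,\qquad G'=\max_{v\in J}\,x(y-v)\ge b|x|+xy.$$
Both gaps are nonnegative, and $G+G'\ge b\rho$ by (4). As $\rho$ is bounded, $L=\Psi+\Psi'$ satisfies (7), and the summation applies unchanged. □

## 5 Analysis of the Constants

The bound stated in Theorem 1 of Bowling (2005) is
$$\mathcal R_T\le2\sqrt T+M(2\sqrt T-1).\tag{8}$$
Its proof applies Zinkevich's bound for step size $\eta_t$ to $z_t$, whose step size is $\eta_t/3$. We show that (8) nevertheless holds when rewards are not small, and that it fails when they are.

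**Proposition 4** *If $z_1=x_1$, then*
$$\mathcal R_T\le3\sqrt T+\tfrac23M(2\sqrt T-1).$$
*Inequality (8) holds for all $T$ if $z_1=x_1$ and $M\ge2$. It holds from every starting point if $M\ge4$.*

With at least two actions, the condition $M\ge2$ follows from $r_{\max}\ge1$.

**Proof.** Let $z_1=x_1$. We show by induction that $x_t\le3z_t$ coordinatewise. Projection onto the simplex subtracts a common threshold from all coordinates and takes positive parts. So, for some scalars $\tau$ and $\tau'$,
$$\hat x_{t+1}=(x_t+\eta_tr_t-\tau)_+,\qquad3z_{t+1}=(3z_t+\eta_tr_t-\tau')_+ .$$
If $\tau'>\tau$, then $3z_{t+1}\le\hat x_{t+1}+(3z_t-x_t)$, strictly on the support of $z_{t+1}$. Summing coordinates would give $3<3$. Hence $\tau'\le\tau$ and $\hat x_{t+1}\le3z_{t+1}$. The pull preserves this inequality, which completes the induction.

It follows that $w=(3z_t-x_t)/2$ lies in the simplex, and
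$$\Phi_t+2\|w-z_t\|^2=\|x_t-u\|^2+2\|w-u\|^2\le6.$$
Using $\Phi_t\le6$ in (1) proves the first claim.

For (8), let $\kappa\in\{3,4\}$ be the coefficient of the first term in our bound. The right side of (8) exceeds our bound by
$$\tfrac13M(2\sqrt T-1)-(\kappa-2)\sqrt T,$$
which is nonnegative when $T\ge4$ and $M\ge2(\kappa-2)$. For $T\le4$, Cauchy–Schwarz gives $\mathcal R_T\le T\sqrt{2M}\le(2+M)\sqrt T$, which implies (8). □

**Proposition 5** *Fix two actions, any $r_{\max}>0$, and any starting point. For each large $T$, some reward sequence gives $\mathcal R_T\ge(3-o(1))\sqrt T$. In particular, (8) is false when $r_{\max}<1/2$.*

**Proof.** The reward vector $\sqrt t\,(s,-s)$ produces the step $s$. It adds $2\sqrt t\,s(1-x_t)$ to the regret against the first action.

First use a fixed number of negative steps to bring $x$ and $z$ to $0$. This changes the regret by $O(1)$. Then give zero rewards until the last $2m$ rounds, where
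$$\sigma=\frac{r_{\max}}{9\sqrt T},\qquad m=\Big\lfloor\frac{1-9\sigma}{2\sigma}\Big\rfloor=O(\sqrt T).$$
In those rounds alternate the steps $9\sigma$ and $-3\sigma$, which respect the reward bound. No clipping occurs, and each pair of steps moves $(x,z)$ by
$$(p,p)\mapsto(p+6\sigma,\ p+3\sigma)\mapsto(p+2\sigma,\ p+2\sigma).$$
The pair adds at least $\big(18\sqrt{T-2m}-6\sqrt T\big)\,\sigma(1-p)$ to the regret. The first factor is $(12-o(1))\sqrt T$, and $\sum_{k<m}\sigma(1-2\sigma k)\to1/4$. This proves the lower bound. The right side of (8) is at most $(2+4r_{\max}^2)\sqrt T$, which is eventually smaller when $r_{\max}<1/2$. □

This sequence arises in a normal-form game if the opponent is given one action for each reward vector used. Letting $r_{\max}\to0$ shows that the coefficient $3$ in Proposition 4 cannot be lowered. We have not located the exact reward size at which (8) begins to hold.

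## 6 Conclusion

Both guarantees of GIGA-WoLF come from a weighted sum of two squared distances: from the learner to its slow copy, and from the copy to a fixed strategy. Taking that strategy to be the best one in hindsight bounds the regret. Taking it to be the equilibrium shows that the pull drains energy from the cycles of gradient ascent. The argument covers the actual step sizes, the boundary of the strategy space, and self-play. It uses the restriction to two actions, and we leave convergence in larger zero-sum games open.

## References

Banerjee, B., & Peng, J. (2006). Unifying convergence and no-regret in multiagent learning. *Learning and Adaption in Multi-Agent Systems*. Springer.

Bowling, M. (2005). *Convergence and no-regret in multiagent learning* (Technical Report TR04-11). University of Alberta. Shorter version in *Advances in Neural Information Processing Systems 17* (pp. 209–216).

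Bowling, M., & Veloso, M. (2002). Multiagent learning using a variable learning rate. *Artificial Intelligence*, *136*, 215–250.

Hsieh, Y.-G., Antonakopoulos, K., & Mertikopoulos, P. (2021). Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium. arXiv:2104.12761.

Malisoff, M., & Mazenc, F. (2009). *Constructions of strict Lyapunov functions*. Springer.

Mazenc, F., & Nešić, D. (2007). Lyapunov functions for time-varying systems satisfying generalized conditions of Matrosov theorem. *Mathematics of Control, Signals, and Systems*, *19*.

Singh, S., Kearns, M., & Mansour, Y. (2000). Nash convergence of gradient dynamics in general-sum games. *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence* (pp. 541–548).

Song, X., Wang, T., & Zhang, C. (2019). Convergence of multi-agent learning with a finite step size in general-sum games. *Proceedings of the Eighteenth International Conference on Autonomous Agents and Multiagent Systems*. arXiv:1903.02868.

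Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the Twentieth International Conference on Machine Learning* (pp. 928–936).
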